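# From Error Functions to Maxima: A Short Proof of Causal Feature Identification via Sensitivity Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does the Normalised Sensitivity Ratio (NSR) separate causal from spurious features? Vlontzos, Papanastasiou, Kainz and Tsaftaris (2026) proved that it does so for linear predictors in a linear Gaussian structural causal model (SCM), by differentiating the formula for the mean of a folded normal distribution. We prove their full theorem without evaluating an integral or taking a derivative. The proof rests on one observation: sensitivity to a feature with weight $\hat w_j$ and shift $t$ equals $|\hat w_j|\,\mathbb E\max(|t|,|D|)$, where $D$ is the difference of two independent reference draws. The same argument covers every feature distribution with a finite mean, and it sharpens the known weak-shift bound.

## 1 Introduction

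Three laboratories measure the same marker. Because of calibration errors, the second reads one unit higher than the first, and the third reads two units lower. Take a record from the second or third laboratory and replace its marker by a random reading from the first. A linear model that uses the marker should react more strongly, on average, to the replacement in the third laboratory's record. For a feature with no offset, it should react equally at both.

The NSR of Vlontzos et al. (2026) turns this contrast into a score. Their main theorem (Theorem 4.1 there and here) states that the score vanishes on causal features and is positive on spurious ones. The only substantial step is to show that a larger offset, of either sign, gives a *strictly* larger average reaction. We ask how little is needed for that step. It is enough to exchange the two random readings and average. This note makes two contributions.

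*(i) A short proof of identification.* We derive all three parts of the theorem from the definitions and the identity $|t+d|+|t-d|=2\max(|t|,|d|)$. The proof needs no auxiliary proposition, no special function and no separate case for zero variance.

*(ii) Wider scope.* With one more sentence, the proof applies to arbitrary integrable features with feature-specific shifts (Theorem 4.2). The identity also yields the known failure modes without Taylor expansion (Theorem 4.3).

## 2 Related Work

**Invariance and NSR.** Invariant causal prediction (Peters et al., 2016) and invariant risk minimization (Arjovsky et al., 2019) use several environments to select or train a predictor. Vlontzos et al. (2026) use them to examine a predictor that is already fitted. The model, the score and the identification theorem below are theirs, and theirs is the only earlier proof we know.

Their proof first factors the weight out of the sensitivity, a one-line step that we keep. It then computes the variance $\sigma^2$ of a spurious feature and uses the folded-normal mean (see Leone et al., 1961) to write the remaining factor, at absolute shift $a$, as

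$$
\frac{2\sigma}{\sqrt\pi}\,e^{-a^2/(4\sigma^2)}+a\operatorname{erf}\!\Big(\frac{a}{2\sigma}\Big).
$$

This expression is differentiated, and two exponential terms cancel to leave a positive derivative. The case $\sigma=0$ is handled separately, and causal features are handled through the half-normal mean. Our proof removes these computations.

**Mean absolute differences.** Monotonicity under shifts is a classical subject. It can be approached through Anderson's inequality for symmetric unimodal densities (Anderson, 1955). It can also be obtained from convexity, together with either the characterisation of medians as minimisers of absolute loss or the positivity of the energy distance (Székely and Rizzo, 2013). We claim no novelty for the monotonicity itself, and we use none of these results.

**Symmetrisation.** Averaging over the sign of a symmetric variable is a standard device in work on Khinchin inequalities; see, for example, Havrilla and Tkocz (2019). The identity for $|t+d|+|t-d|$ is folklore. So is the fact that two independent copies of a real random variable are arbitrarily close with positive probability, of which Alon and Yuster (1995) prove a sharp quantitative form. Our contribution is to show that these elementary facts suffice for NSR identification.

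## 3 Problem Setup

**The setting.** There are $K\ge2$ environments, one of which is a fixed reference $e_{\rm ref}$. The features $1,\dots,p$ are split into a causal set $\mathcal C$ and a spurious set $\mathcal S$. A predictor $\hat f:\mathbb R^p\to\mathbb R$ is given.

**Data-generating process.** We use the model of Vlontzos et al. (2026).

**Definition 1 (Linear SCM).** In environment $e$,

$$
X_{\mathcal C}^{(e)}\sim\mathcal N(\mu_C,\Sigma_C),\qquad
X_{\mathcal S}^{(e)}=\Gamma X_{\mathcal C}^{(e)}+\beta_e\mathbf 1+\xi^{(e)},\qquad
Y^{(e)}=w_C^\top X_{\mathcal C}^{(e)}+\eta^{(e)}. \tag{1}
$$

Here $\xi^{(e)}\sim\mathcal N(0,\sigma_S^2I)$ and $\eta^{(e)}\sim\mathcal N(0,\sigma_\eta^2)$, and all the $X_{\mathcal C}^{(e)},\xi^{(e)},\eta^{(e)}$ are independent. The real number $\beta_e$ is the only parameter that depends on $e$.

**What NSR measures.** Draw $x$ from environment $e$ and, independently, draw $x'_j$ from the law of feature $j$ in the reference environment. The Causal Sensitivity Ratio is

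$$
\operatorname{CSR}_j(e,e_{\rm ref})=\mathbb E\,\big|\hat f(x_{-j},x'_j)-\hat f(x)\big|, \tag{2}
$$

where $(x_{-j},x'_j)$ is $x$ with coordinate $j$ replaced by $x'_j$. The Normalised Sensitivity Ratio is

$$
\operatorname{NSR}_j=\frac{\operatorname{Var}_{e\ne e_{\rm ref}}[\operatorname{CSR}_j(e,e_{\rm ref})]}{\big(\mathbb E_{e\ne e_{\rm ref}}[\operatorname{CSR}_j(e,e_{\rm ref})]\big)^2}, \tag{3}
$$

with $e$ uniform on the $K-1$ non-reference environments.

## 4 Theoretical Analysis

We prove identification in full in Section 4.1. The two further results are proved in the appendix. The assumptions are those of the original theorem.

**Assumption 1 (Causal Invariance).** The conditional law of $Y$ given $X_{\mathcal C}$ is the same in every environment.

**Assumption 2 (Non-constant Shifts).** The numbers $|\beta_e-\beta_{e_{\rm ref}}|$, $e\ne e_{\rm ref}$, are not all equal. In particular, $K\ge3$.

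**Assumption 3 (Faithfulness).** Every $j\in\mathcal C$ has predictor weight $\hat w_j\ne0$ and variance $\Sigma_{C,jj}>0$.

### 4.1 Identification

**Theorem 4.1 (NSR Identification; Vlontzos et al., 2026).** *Assume Definition 1 and Assumptions 1–3. Let $\hat f(x)=\hat w^\top x+b$, and let $j$ be a feature with $\hat w_j\neq0$.*

*(i) If $j\in\mathcal C$, then $\operatorname{NSR}_j=0$.*

*(ii) If $j\in\mathcal S$, then $\operatorname{NSR}_j>0$.*

*(iii) $\operatorname{NSR}_j$ is the same for all nonzero values of $\hat w_j$.*

*Proof.* By (1), $X_j^{(e)}$ has the law of $X_j^{(e_{\rm ref})}+t_e$, where $t_e=0$ if $j\in\mathcal C$ and $t_e=\beta_e-\beta_{e_{\rm ref}}$ if $j\in\mathcal S$. So in (2), $x_j-x'_j$ has the law of $t_e+D$, where $D$ is the difference of two independent copies of $X_j^{(e_{\rm ref})}$. Since $\hat f$ is linear and $D$ has the same law as $-D$,

$$
\begin{aligned}
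\operatorname{CSR}_j(e,e_{\rm ref})
&=|\hat w_j|\,\mathbb E|t_e+D|\\
&=|\hat w_j|\,\mathbb E\,\frac{|t_e+D|+|t_e-D|}{2}
=|\hat w_j|\,\mathbb E\max(|t_e|,|D|).
\end{aligned} \tag{4}
$$

The last step holds because the two numbers $|t\pm d|$ are, in some order, $\max(|t|,|d|)\pm\min(|t|,|d|)$.

(i) If $j\in\mathcal C$, every value of (4) equals $|\hat w_j|\,\mathbb E|D|$, which is positive by Assumption 3. Hence $\operatorname{NSR}_j=0$.

(ii) If $j\in\mathcal S$, Assumption 2 gives non-reference environments $e,e'$ with $|t_e|>|t_{e'}|$. Then $\max(|t_e|,|D|)\ge\max(|t_{e'}|,|D|)$, with strict inequality when $|D|<|t_e|$. This event has positive probability, because $D$ is a centred Gaussian (possibly identically zero). Thus $\operatorname{CSR}_j(e,e_{\rm ref})>\operatorname{CSR}_j(e',e_{\rm ref})\ge0$, and both the variance and the mean in (3) are positive.

(iii) The common factor $|\hat w_j|$ in (4) cancels in (3). ∎

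**Interpretation.** In (4), the shift acts as a floor under the random gap $|D|$. Raising the floor raises the mean, provided the gap sometimes lies below the new floor. This also explains the cancellation in the original proof. For a Gaussian feature of variance $\sigma^2>0$, the slope of $a\mapsto\mathbb E\max(a,|D|)$ is $\mathbb P(|D|<a)=\operatorname{erf}(a/(2\sigma))$, which is the one term that survives there.

### 4.2 Beyond Gaussian Features

Apart from ensuring finite expectations, Gaussianity served only to show that $|D|$ can be small. That is true of the difference of two independent copies of any real random variable.

**Theorem 4.2 (Distribution-Free Identification).** *Let $\hat f$ be linear with $\hat w_j\ne0$. In place of Definition 1 and Assumptions 1–3, suppose that $X_j^{(e_{\rm ref})}$ is integrable and that $X_j^{(e)}$ has the law of $X_j^{(e_{\rm ref})}+t_e$, for real numbers $t_e$ that may depend on $j$. Exclude the case where $X_j^{(e_{\rm ref})}$ is almost surely constant and all $t_e$ vanish. Then $\operatorname{NSR}_j$ is well defined and independent of $\hat w_j$, and*

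$$
\operatorname{NSR}_j>0\iff\text{the numbers }|t_e|,\ e\ne e_{\rm ref},\text{ are not all equal.}
$$

**Interpretation.** Identification holds for skewed, discrete and infinite-variance features, and each feature may have its own shift schedule. In the excluded case, (3) is $0/0$.

### 4.3 Failure Modes

Vlontzos et al. also use the folded-normal formula to analyse when NSR fails. A Taylor expansion gives them the weak-shift bound $\varepsilon^4/16+O(\varepsilon^6)$, with $\varepsilon$ as below. Identity (4) replaces the formula here too.

**Theorem 4.3 (Failure Modes).** *Assume the setting of Theorem 4.2.*

*(i) **Weak shifts.** Suppose that $X_j^{(e_{\rm ref})}$ is Gaussian with variance $\sigma^2>0$, and put $\varepsilon=\max_e|t_e|/\sigma$. Then $\operatorname{NSR}_j\le\varepsilon^4/64$. No smaller constant works for all shift schedules.*

*(ii) **Degenerate geometry.** If all $|t_e|$ with $e\ne e_{\rm ref}$ coincide, as they do when $K=2$, then $\operatorname{NSR}_j=0$.*

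*(iii) **Proxies.** Suppose that $X_j=\alpha X_{\mathcal C,k}+(1-\alpha)X_{\mathcal S,k}$, where the components come from a fixed model (1) with $\Sigma_{C,kk}>0$. Then $\operatorname{NSR}_j=O((1-\alpha)^4)$ as $\alpha\to1$.*

**Interpretation.** The three failure modes and their rates are due to Vlontzos et al. Part (i) adds the optimal constant and holds for every $\varepsilon$. The exponent can be read from (4). A floor of order $\varepsilon$ is active with probability of order $\varepsilon$, so it moves the mean by order $\varepsilon^2$, and the variance squares this.

## 5 Conclusion

For a linear predictor and a translated feature, replacement sensitivity is the absolute weight times the expected maximum of the absolute shift and a random gap whose law is the same in every environment. The NSR identification theorem follows by comparing these maxima pointwise. Like the original theorem, this result concerns population scores and linear predictors, and it relies on causal marginals being stable across environments. Gaussian noise and a shift shared by all spurious features are unnecessary.

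## References

N. Alon and R. Yuster. The 123 theorem and its extensions. *Journal of Combinatorial Theory, Series A*, 72(2):322–331, 1995.

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6:170–176, 1955.

M. Arjovsky, L. Bottou, I. Gulrajani, and D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.

A. Havrilla and T. Tkocz. Sharp Khinchin-type inequalities for symmetric discrete uniform random variables. arXiv:1912.13345, 2019.

F. C. Leone, L. S. Nelson, and R. B. Nottingham. The folded normal distribution. *Technometrics*, 3(4):543–550, 1961.

J. Peters, P. Bühlmann, and N. Meinshausen. Causal inference by using invariant prediction: identification and confidence intervals. *Journal of the Royal Statistical Society, Series B*, 78(5):947–1012, 2016.

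G. J. Székely and M. L. Rizzo. Energy statistics: A class of statistics based on distances. *Journal of Statistical Planning and Inference*, 143(8):1249–1272, 2013.

A. Vlontzos, G. Papanastasiou, B. Kainz, and S. Tsaftaris. From training to deployment: Post-hoc causal feature identification via sensitivity ratios. arXiv:2607.25546, 2026.

## A Supplementary Material

The proof of Theorem 4.1 does not depend on this appendix.

### A.1 Discussion of Assumptions

Assumption 1 follows from Definition 1 and is never used, since $Y$ does not enter (2). Assumption 2 is necessary for Theorem 4.1(ii), by Theorem 4.2. Assumption 3 keeps the denominator of (3) nonzero for causal features. Using the divisor $K-2$ in the variance would multiply (3) by $(K-1)/(K-2)$ and leave Theorem 4.1 unchanged.

### A.2 Full Proof of Theorem 4.2

Let $U,U'$ be independent copies of $X_j^{(e_{\rm ref})}$, and put $D=U-U'$. Then $D$ is integrable, and exchanging $U$ and $U'$ shows that it is symmetric. So (4) holds, with finite values.

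These values all vanish only if every $t_e$ is zero and $U=U'$ almost surely. By independence, $U$ would then be almost surely constant, which is the excluded case. Hence (3) is well defined, and $|\hat w_j|$ cancels from it.

If the $|t_e|$ are all equal, so are the values (4), and $\operatorname{NSR}_j=0$. Otherwise, the argument for Theorem 4.1(ii) gives $\operatorname{NSR}_j>0$, provided that $\mathbb P(|D|<a)>0$ for every $a>0$. To check this, note that one of the intervals $I=[ka,(k+1)a)$, $k\in\mathbb Z$, has $\mathbb P(U\in I)>0$, and therefore

$$
\mathbb P(|D|<a)\ge\mathbb P(U\in I)^2>0. \qquad ∎
$$

### A.3 Full Proof of Theorem 4.3

**Part (i).** Here $D\sim\mathcal N(0,2\sigma^2)$. Its density is at most $M=1/(2\sigma\sqrt\pi)$, and $m:=\mathbb E|D|=2\sigma/\sqrt\pi=4\sigma^2M$. By (4), $\operatorname{CSR}_j(e,e_{\rm ref})=|\hat w_j|(m+g_e)$, where

$$
0\le g_e:=\mathbb E(|t_e|-|D|)_+\le M\int_{-|t_e|}^{|t_e|}(|t_e|-|u|)\,du=Mt_e^2\le\frac{m\varepsilon^2}{4}.
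$$

Every $g_e$ lies within $m\varepsilon^2/8$ of the midpoint of $[0,m\varepsilon^2/4]$, so $\operatorname{Var}_e[g_e]\le m^2\varepsilon^4/64$. The mean of $m+g_e$ is at least $m$. Hence $\operatorname{NSR}_j\le\varepsilon^4/64$.

For sharpness, take $K=3$ with non-reference shifts $0$ and $\varepsilon\sigma$, and let $g$ be the value of $g_e$ at the second shift. On $[-\varepsilon\sigma,\varepsilon\sigma]$ the density of $D$ is at least $Me^{-\varepsilon^2/4}$, so $g\sim m\varepsilon^2/4$ as $\varepsilon\to0$. Therefore

$$
\operatorname{NSR}_j=\frac{g^2}{(2m+g)^2}\sim\frac{\varepsilon^4}{64}.
$$

**Part (ii).** This is contained in Theorem 4.2.

**Part (iii).** The proxy is Gaussian, with shifts $t_e=(1-\alpha)(\beta_e-\beta_{e_{\rm ref}})$. Its variance does not depend on $e$ and tends to $\Sigma_{C,kk}>0$ as $\alpha\to1$. Thus $\varepsilon=O(|1-\alpha|)$, and part (i) applies. ∎
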